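# TEMPORAL CORRELATION IN COMPRESSED GRADIENT DESCENT: TIGHT BIT EXPONENTS FOR SMOOTH CONVEX PROBLEMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many bits a contractive compressor can save by using past gradients. The setting is gradient descent with exact gradients on a smooth convex function of $d$ variables, with a fixed contraction parameter and a small precision floor. Compressing each gradient separately costs order $dT$ bits over $T$ steps. We give a two-way scheme, GradHold, that needs $\tilde O(dT^{2/3})$ bits per worker without error-feedback and $\tilde O(dT^{5/6})$ bits with error-feedback, for $d\ge T^{1/3}$. It assumes no model of correlation, since convexity supplies the correlation. We then prove that both exponents are optimal when $d$ exceeds a fixed power of $T$. The lower bounds allow unlimited memory, computation and shared randomness. They require that the objective is accessed only at the broadcast iterates and that, with probability $0.9$, the compressor contracts at every step. In this setting temporal correlation therefore gives a polynomial saving in the worst case, and error-feedback reduces the saving from $T^{1/3}$ to $T^{1/6}$.

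## 1 INTRODUCTION

Distributed training exchanges a vector of the size of the model at every iteration, and this traffic often limits its speed. A common remedy leaves the optimizer alone and places a compressor on the communication links. The usual requirement is that it be a $\delta$-compressor, meaning $\|C(x)-x\|^2\le(1-\delta)\|x\|^2$. Without side information, such a map needs $\frac d2\log_2\frac1{1-\delta}$ bits on its worst input (Safaryan et al., 2022). For fixed $\delta$, the standard cost of $T$ iterations is thus proportional to $dT$.

Successive gradients are related, so one may hope to pay less. The SignXOR paper (SignXOR, 2020) pursues this idea by giving the previous update to the encoder and decoder of an error-feedback method. Its experiments save more than half of the traffic, but its theorems concern convergence and do not bound the number of bits. It reports little correlation between successive signs until distortion is added deliberately. It closes by conjecturing that quantization and temporal coding should be designed jointly. This leaves a basic question: how much can the best joint design save?

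We answer this question for smooth convex objectives with exact gradients. Our first contribution is a compressor with memory whose cost is sublinear in $T$ on every such objective, with heterogeneous workers and both directions counted. Our second contribution is a pair of matching lower bounds in high dimension. They hold for all codes that see the objective only at the iterates and contract at every step with probability $0.9$. The optimal cost is $\tilde\Theta(dT^{2/3})$ when the gradient is compressed directly and $\tilde\Theta(dT^{5/6})$ under error-feedback.

**Notation:** We write $x[j]$ for an entry of $x$ and $\mathbf 1_j$ for a standard basis vector. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We fix $\delta\in(0,1)$ and put $\rho=\sqrt{1-\delta}$. Constants may depend on $\delta$. The symbol $\tilde O$ hides powers of $\log(T/\varepsilon)$, where $\varepsilon$ is the precision floor defined below.

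## 2 RELATED WORK

Predictive gradient coding has been developed by Adikari & Draper (2021) and Yue et al. (2022), with gains that depend on how well the predictor fits. DIANA (Mishchenko et al., 2019) and EF21 (Richtárik et al., 2021) compress gradient differences. Lazy aggregation (Chen et al., 2018; Richtárik et al., 2022) skips a message when the gradient has changed little, and is the closest algorithmic ancestor of our scheme. Lin et al. (2022) use differential quantization to retain the rate of gradient descent with order $d$ bits per step.

For a fixed number of workers, the worst-case bounds we know for these non-accelerated methods are linear in the condition number $\kappa$, as for uncompressed gradient descent. Richtárik et al. (2023) draw attention to this lack of provable gain and obtain one when features are rare. We obtain $\tilde O(d\kappa^{2/3})$ bits with no structural assumption of that kind. Changing the optimizer can do better, since Nesterov's method in finite precision uses $\tilde O(d\sqrt\kappa)$ bits. Our subject is what a compressor can achieve with the optimizer held fixed.

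The lower bounds of Huang et al. (2022) count rounds against an adversarially chosen compressor, and Berg Thomsen et al. (2026) give tight analyses of specific error-feedback methods. Acharya et al. (2021) treat adaptive quantizers that see one stochastic gradient at a time. Our bounds count bits for the best compressor with access to the whole history.

Several tools below are borrowed. Averaged tangent planes come from bundle methods (Kiwiel, 1983), and our potential resembles those used for accelerated methods (Nesterov, 1983; Kim & Fessler, 2016). The hyperbolic cosine potential comes from balancing games (Spencer, 1977). Hidden directions go back to Nemirovski (1994), and they produce an exponent $2/3$ for ball oracles in Carmon et al. (2020). Marsden et al. (2022) confine queries to a random kernel. The Gaussian conditioning step follows work on matrix–vector queries (Simchowitz et al., 2018; Braverman et al., 2020).

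## 3 PROPOSED ALGORITHM: GRADHOLD

**Compression with memory:** A master and $n$ workers minimize a convex function $F=\frac1n\sum_iF_i$. Each $F_i$ has an $L$-Lipschitz gradient, and $\|\nabla F_i(w_0)\|\le G$. At step $k$, worker $i$ observes $\nabla F_i(w_k)$. No node has other access to the objective. After hearing from the workers, the master broadcasts a binary string, which may be empty. All nodes then set
$$w_{k+1}=w_k-\bar g_k/L,$$
where $\bar g_k$ is a function of the broadcasts so far and of shared randomness. We call any such protocol a *scheme*.

Let $g_k=\nabla F(w_k)$ and $e_k=\sum_{j<k}(g_j-\bar g_j)$. The input to the compressor is $x_k=g_k$ in *direct mode* and $x_k=g_k+e_k$ in *error-feedback mode*. We require the whole two-way exchange to act as a $\delta$-compressor down to a floor:
$$\|\bar g_k-x_k\|\le\max\{\rho\|x_k\|,\ \varepsilon G\}\qquad(0\le k<T).\tag{1}$$
Here $0<\varepsilon\le\rho/2$ plays the role of machine precision.

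**The scheme:** GradHold repeats one update until that update becomes a poor prediction. The repeated vector is a long average of past gradients. The most recent gradient would be a poor choice, because it contains a reaction to the most recent compression error.

The scheme runs in phases. Each phase has a scale $S$, starting from $S=G$. The last phase is the first with $S\le\varepsilon G$. Within a phase we use units in which $L=S=1$, and we count steps from zero. Set
$$m=\begin{cases}T^{1/3}&\text{in direct mode,}\\ T^{1/6}&\text{in error-feedback mode,}\end{cases}\qquad \gamma=\frac\rho4\sqrt{\frac{m^3}{T}},\qquad a=\frac{\rho}{8\ln T}.$$
Let $\psi=0$ in direct mode and $\psi(e)=\frac{a\gamma}{T}\cosh(\|e\|/a)$ in error-feedback mode. The routine $\mathrm{test}(y,c)$ returns *small* or *large*. It may return *small* only if $\|y\|\le c$, and *large* only if $\|y\|\ge c/2$. The sign $\approx$ denotes an error of norm at most $\varepsilon G/T^2$ in the original units.

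---

**Algorithm 1:** One phase of GradHold

For $k=0,1,\dots$:

1. Let $v_0=g_0$ and $v_k=v_{k-1}+(g_k-v_{k-1})/m^2$. Let $s_k=g_k-v_k$, $p_k=\nabla\psi(e_k)$ and $c_k=m^{-2}+\psi(e_k)/a^2$.
2. **End of phase.** If this is not the last phase and $\mathrm{test}(g_k,1)$ is *small*, broadcast $\bar g_k\approx x_k$. Halve $S$ and start a new phase at the next step.
3. **Refresh.** Otherwise, if $k=0$, or $\mathrm{test}(s_k,\gamma)$ is *large*, or the timer has expired, broadcast $\bar g_k\approx g_k+p_k$ and $u\approx v_k+p_k$. Choose $b\in[\frac1{100mc_k},\frac1{50mc_k}]$, and set the timer to expire once more than $b$ steps have passed.
4. **Hold.** Otherwise use $\bar g_k=u$. No vector is sent.

---

**Remarks:** The vectors $g_k$, $v_k$ and $e_k$ are averages of vectors that the workers maintain locally. The master collects them only in steps 2 and 3, and it carries out the tests with short random sketches. The term $p_k$ returns accumulated error to the iterate slowly, and it grows steeply as the error approaches its limit.

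## 4 THEORETICAL GUARANTEES

Throughout, $T$ is larger than a constant that depends on $\delta$, or on $\Gamma$ in Theorem 3.

**Cost of GradHold:**

**Theorem 1.** *Let $d\ge T^{1/3}$. With probability at least $1-1/T$, GradHold satisfies (1), and each worker sends and receives*
$$\tilde O(dT^{2/3})\text{ bits in direct mode},\qquad \tilde O(dT^{5/6})\text{ bits in error-feedback mode}.$$
*For $n=1$ the scheme is deterministic. In direct mode the conclusion also holds, with probability $0.9$, if each observed gradient carries conditionally centered noise of norm at most $c\,\varepsilon G$, where $c=c(\delta)>0$.*

The proof is in Appendix A.1. Suppose that $F$ is also $\mu$-strongly convex, with $\kappa=L/\mu$. In direct mode, smoothness and (1) give
$$F(w_{k+1})\le F(w_k)-\frac{\delta\|g_k\|^2-\varepsilon^2G^2}{2L}.$$
Hence $T=O(\kappa\log(1/\varepsilon))$ steps reach suboptimality $O(\varepsilon^2G^2/\mu)$. When $d\ge T^{1/3}$, this costs $\tilde O(d\kappa^{2/3})$ bits per worker.

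**Optimality in direct mode:** The lower bounds count only broadcast bits, so they hold even if the uplink is free. Below, $C_0$ is an absolute constant.

**Theorem 2.** *Let $d\ge T^{C_0}$. Suppose that on every problem of Section 3, with probability at least $0.9$, a scheme satisfies (1) in direct mode and broadcasts at most $B$ bits. Then $B=\Omega(dT^{2/3})$.*

**Optimality with error-feedback:** Here we need only that the accumulated error stays comparable to the gradients.

**Theorem 3.** *Fix $\Gamma\ge1$ and let $d\ge T^{C_0}$. Suppose that on every problem of Section 3, with probability at least $0.9$, a scheme broadcasts at most $B$ bits and satisfies*
$$\|e_k\|\le\Gamma\max_{j<k}\|g_j\|\qquad(1\le k\le T).\tag{2}$$
*Then $B=\Omega(dT^{5/6}/\log^{1/3}T)$, with a constant depending on $\Gamma$. It suffices to assume this for problems with identical workers and $\|g_0\|=G$.*

On such problems, (1) in error-feedback mode implies (2) with $\Gamma=1/(1-\rho)$, because $e_{k+1}=x_k-\bar g_k$. Applying the same geometric bound at the workers and then at the master gives (2) for the two-way method of Zheng et al. (2019). It also gives (2) for the extension with side information in SignXOR (2020). In both cases we assume exact gradients, step size $1/L$, and contraction with a fixed $\delta$ at every call.

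The proofs are in Appendices A.2–A.4. Informally, a convex function can turn its gradient $N$ times through an angle $N^{-1/2}$. Each turn displaces the iterate by about $T/N^{3/2}$ step lengths before the next turn begins, so up to $N\approx T^{2/3}$ turns matter. Under error-feedback, following one turn can further require solving a linear system with condition number about $T^{1/3}$. That takes about $T^{1/6}$ vectors.

## 5 CONCLUSIONS AND FUTURE WORK

For smooth convex problems with exact gradients in high dimension, the best worst-case saving from temporal correlation is a factor $\tilde\Theta(T^{1/3})$ without error-feedback and $\tilde\Theta(T^{1/6})$ with it. Our results do not cover noise above the precision floor or nonconvex objectives. The lower bounds do not cover contraction that holds only in expectation, or extra gradient evaluations away from the iterates. The dependence on $\delta$, the behavior in moderate dimension and the practical performance of GradHold remain open.

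# A APPENDIX

## A.1 PROOF OF THEOREM 1

We first assume that the tests are correct and study one phase in its own units. Rounding errors are then at most $2/T^2\le\gamma/(2m)$.

**Invariants.** Let $\chi_k=1$ at a refresh and $\chi_k=0$ at a hold, so that $(1-\chi_k)\|s_k\|\le\gamma$. Define $\xi_k$ by the first identity below. The second follows from it:
$$\bar g_k=v_k+\chi_ks_k+p_k+\xi_k,\qquad e_{k+1}-e_k=(1-\chi_k)s_k-p_k-\xi_k.\tag{3}$$
We claim that $\|\xi_k\|\le\gamma/m$ and $\|p_k\|\le3\gamma$. These bounds imply $\|e_{k+1}-e_k\|\le5\gamma$.

In error-feedback mode we have $5\gamma m\le a/2$ and
$$0\preceq\nabla^2\psi(e)\preceq\frac{\psi(e)}{a^2}I,\qquad \frac{\psi(e)}{a^2}\le\frac{\gamma/T+\|\nabla\psi(e)\|}{a}.\tag{4}$$
Moreover, $\psi$ changes by a factor of at most $2$ over a distance $a/2$.

We prove the claim by induction. At a refresh, $\xi_k$ is a rounding error. At a hold, let $j$ be the last refresh. Then $k-j\le1/(50mc_j)\le m$, and
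$$\|v_k-v_j\|+\|p_k-p_j\|\le(k-j)\Big(\frac{2\gamma}{m^2}+\frac{10\gamma\psi(e_j)}{a^2}\Big)\le\frac{\gamma}{5m}.$$
Together with rounding, this bounds $\xi_k$.

The bound on $p_k$ needs proof only in error-feedback mode. It holds initially because $e_0$ is at most a rounding error. If $\|p_k\|\ge2\gamma$, then $\|e_k\|\ge a\ge\|p_k\|$. Since $p_k$ points along $e_k$, (3) gives $\|e_{k+1}\|\le\|e_k\|$. If $\|p_k\|<2\gamma$, then (4) gives $\|p_{k+1}\|\le2\gamma+30\gamma^2/a\le3\gamma$. The claim follows.

**Contraction.** In direct mode, (3) gives $\|\bar g_k-g_k\|\le2\gamma=\rho/2$. In error-feedback mode, $\|p_k\|\le3\gamma$ gives $\|e_k\|\le a\,\mathrm{arsinh}(3T)\le\rho/4$ throughout the phase.

Outside the last phase, holds and refreshes have $\|g_k\|\ge1/2$. So $\|x_k\|\ge1/2$ in direct mode and $\|x_k\|\ge1/4$ in error-feedback mode, and (1) follows. In the last phase, and at the end of a phase, the error is below the floor.

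At the end of a phase, $\|g_{k+1}\|\le\|g_k\|+\|\bar g_k\|\le3$. Every phase therefore starts with $\|g_0\|\le6$ in its own units.

**A potential.** Let $\ell_0$ be the tangent plane of $F$ at $w_0$. Let $\ell_k$ be the mixture of $\ell_{k-1}$ and the tangent plane at $w_k$, with weights $1-m^{-2}$ and $m^{-2}$. Then $\ell_k\le F$, and $\ell_k$ has slope $v_k$. Define
$$\Phi_k=F(w_k)-\ell_k(w_k)+\frac{m^2}{2}\|v_k\|^2+\psi(e_k).$$
We have $\Phi_k\ge0$ and $\Phi_0=O(m^2)$.

Fix $k$, drop its subscript on $\chi,s,p,\xi$, and put $r=g_{k+1}-v_k$. A convex $1$-smooth function satisfies
$$F(w_{k+1})\le F(w_k)+\langle g_{k+1},w_{k+1}-w_k\rangle-\tfrac12\|g_{k+1}-g_k\|^2.$$
Also $\ell_{k+1}(w_{k+1})\ge\ell_k(w_{k+1})$ and $g_{k+1}-g_k=r-s$. Hence the three parts of $\Phi$ increase by at most
$$-\langle r,\bar g_k\rangle-\tfrac12\|r-s\|^2,\qquad \langle r,v_k\rangle+\frac{\|r\|^2}{2m^2},\qquad \langle p,e_{k+1}-e_k\rangle+\frac{25\gamma^2\psi(e_k)}{a^2},$$
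respectively. Put $y=r-(1-\chi)s$ and substitute (3). For either value of $\chi$, the sum equals
$$-\frac\chi2\|s\|^2-\frac12\|y\|^2-\langle y,p\rangle-\|p\|^2-\langle r+p,\xi\rangle+\frac{\|r\|^2}{2m^2}+\frac{25\gamma^2\psi(e_k)}{a^2}.$$
The quadratic form in $(y,p)$ is at most $-(\|y\|^2+\|p\|^2)/6$. For the last three terms we use $\|r\|\le\|y\|+(1-\chi)\gamma$, (4), and Young's inequality. In error-feedback mode we also use $\gamma/a\le1/m$. This yields
$$\Phi_{k+1}-\Phi_k\le-\frac{\chi_k}2\|s_k\|^2-\frac{\|p_k\|^2}{12}+O\Big(\|\xi_k\|^2+(1-\chi_k)\gamma\|\xi_k\|+\frac{\gamma^2}{m^2}\Big).\tag{5}$$
The error terms sum to $O(T\gamma^2/m)=O(m^2)$. Therefore
$$\max_k\Phi_k+\sum_k\big(\chi_k\|s_k\|^2+\|p_k\|^2\big)=O(m^2).\tag{6}$$

**Counting refreshes.** A refresh caused by the test has $\|s_k\|\ge\gamma/2$. By (6), there are $O(m^2/\gamma^2)=O(T/m)$ of these.

If a timer set at step $j$ causes a refresh at step $k$, then $\sum_{j\le i<k}c_i\ge(k-j)c_j/2\ge1/(200m)$. So the timer causes at most $200m\sum_ic_i$ refreshes. In direct mode this is $O(T/m)$. In error-feedback mode, (6) gives $\sum_i\|p_i\|=O(m\sqrt T)$. By (4), the count is then
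$$O(T/m+m^2\sqrt T\log T)=O(T^{5/6}\log T).$$
There are $O(\log(1/\varepsilon))$ phases.

**Counting bits.** Worker $i$ maintains $v_k^i$ and $e_k^i$ by the same recursions, with its own gradient in place of $g_k$. Their averages are $v_k$ and $e_k$. By (6) and the smoothness of $F_i$, all local vectors have norm at most $T^{O(1)}G$ in the original units.

A vector of norm at most $R$ can be sent with error $\zeta$ by rounding its entries to multiples of $\zeta/\sqrt d$. With an Elias code this takes $O(d\log(2+R/\zeta))$ bits, by concavity of the logarithm. Steps 2 and 3 thus cost $\tilde O(d)$ bits in each direction. By (4), the rounded vectors determine $p_k$ and $c_k$ accurately enough.

For a test, each worker sends rounded inner products of its local vector with $O(\log T)$ fresh shared random sign vectors. From their averages, a median of means estimates the required norm within $10\%$, except with probability $T^{-3}$ (Alon et al., 1999). The master compares the estimate with $3c/4$. All tests together cost $\tilde O(T\log d)$ bits, which is $\tilde O(dT^{2/3})$. For $n=1$ the worker performs the tests exactly.

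**Noise in direct mode.** Keep $g_k$, $v_k$ and $s_k$ for the noiseless quantities. In phase units the noise has norm at most $\nu=2c$, which we take to be a small multiple of $\gamma$. The tests and (1) remain valid.

At a refresh, $\xi_k$ gains a term of norm at most $\nu$, which adds $O(\nu^2)$ to (5). If the test caused the refresh, this is absorbed by $\|s_k\|^2\ge\gamma^2/4$. The other refreshes number $O(T/m)=O(m^2)$.

At a hold, $\xi_k$ gains the exponentially averaged noise from the last refresh. That vector has norm at most $\nu$ and lies within $\nu/m$ of the current average. By orthogonality of martingale differences, the current average has expected norm at most $\nu((1-m^{-2})^k+1/m)$. These bounds sum to $O(m^2)$. Thus (6) holds in expectation, and Markov's inequality applied to the total number of refreshes finishes the proof. $\square$

## A.2 PRELIMINARIES FOR THE LOWER BOUNDS

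Take $L=G=1$, $w_0=0$ and $F_i=F$ for all $i$. Write $w=(t,y)\in\mathbb R\times\mathbb R^D$ with $D=d-1$. A run is *successful* if it meets both the error condition and the bit budget. There are at most $2^{2B+T+1}$ sequences of $T$ strings with total length at most $B$. Once the scheme's randomness is fixed, each sequence determines all iterates.

A random quantity is *negligible* if its mean square is at most $T^{O(1)}/d$. We use polynomially many such quantities. For $C_0$ large enough, they are all below $T^{-3}$ with probability $0.99$.

We need three facts about a $p\times q$ matrix $X$ of independent standard Gaussians (Davidson & Szarek, 2001; Muirhead, 1982).

- **(G1)** If $p\le q$, all singular values lie in $[\sqrt q-\sqrt p-x,\ \sqrt q+\sqrt p+x]$ with probability at least $1-2e^{-x^2/2}$.
- **(G2)** If $p\ge q$, the triangular factor $R$ in the QR decomposition has independent entries. They satisfy $R_{ii}^2\sim\chi^2_{p-i+1}$ and $R_{ij}\sim N(0,1)$ for $i<j$.
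- **(G3)** If $q\ge p+2$, then $\mathbb E(XX^\top)^{-1}=I/(q-p-1)$.

## A.3 PROOF OF THEOREM 2

**The objective.** Put $C_1=4/(1-\rho)$. Choose a constant $0<\omega\le1/C_1$ so small that
$$(\rho+2\omega)\big(1+(1+\omega)C_1/2\big)\le C_1/2.\tag{7}$$
Let $N=\lfloor cT^{2/3}\rfloor$, $\sigma=\omega/\sqrt N$ and $M=16C_1/\sigma$. We take $c$ small enough that $(N+1)M\le\delta T/8$.

Let $A$ be a $\lfloor D/2\rfloor\times D$ matrix of independent $N(0,1/D)$ entries. Let $b_1,\dots,b_N$ be uniformly random orthonormal vectors in $\ker A$. Define
$$\mathcal K_t=\{y\in\ker A:\ \langle b_j,y\rangle\ge\sigma(t-jM)\text{ for all }j\},\qquad F(t,y)=-t+\tfrac14\operatorname{dist}(y,\mathcal K_t)^2.$$
The set $\mathcal K_t=\mathcal K_0+t\sigma\sum_jb_j$ is a convex set translated at speed $\omega$. So $F$ is convex and $1$-smooth, with $F(0)=0$ and $\|g_0\|=1$.

**A successful run follows the moving set.** Let $r_k=\operatorname{dist}(y_k,\mathcal K_{t_k})$. If $r_k\le C_1$, then
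$$\tfrac12\le\|g_k\|\le1+(1+\omega)C_1/2,$$
so the floor in (1) is inactive. An exact gradient step in $y$ halves the distance to $\mathcal K_{t_k}$. The compression error adds at most $\rho\|g_k\|$, and the set moves by at most $2\omega\|g_k\|$. By (7) and induction, $r_k\le C_1$ for all $k$. In particular $\|y_k\|=O(T)$.

Smoothness gives $F(w_{k+1})\le F(w_k)-\delta\|g_k\|^2/2$. Hence $t_T\ge-F(w_T)\ge\delta T/8$. For $j\le N$, let $k_j$ be the first step with $t_k\ge(j+\frac12)M$. On the event $\|A\|\le2$, which has probability at least $0.99$ by (G1),
$$\langle b_j,y_{k_j}\rangle\ge\sigma M/2-C_1=7C_1,\qquad \|Ay_{k_j}\|\le2C_1.\tag{8}$$

**These points span a large volume.** Let $F^{(j)}$ be $F$ with constraints $j,\dots,N$ removed. Run the scheme with the same randomness on $F^{(1)},\dots,F^{(j)}$, and let $V_j$ be the span of the $y$-parts of all resulting iterates. This space has dimension at most $NT$. It is determined by $A$, $b_1,\dots,b_{j-1}$ and the randomness. The projection of $b_j$ on $V_j$ therefore has mean square at most $3NT/D$, and is negligible.

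We claim that for $j\ge2$, a successful run on $F$ has the same iterates as the run on $F^{(j)}$ through step $k_{j-1}$. Suppose they agree through some $k<k_{j-1}$. For every $i\ge j$ we have $y_k\in V_j\subseteq V_i$, so $|\langle b_i,y_k\rangle|\le1$. On the other hand, $\sigma(t_k-iM)\le-8C_1$. Constraints $j,\dots,N$ are thus strictly slack. Since the $b_i$ are orthonormal vectors in $\ker A$, the two objectives agree near $w_k$. The claim follows by induction.

Consequently $y_{k_1},\dots,y_{k_{j-1}}\in V_j$, while (8) gives $\operatorname{dist}(y_{k_j},V_j)\ge7C_1-1\ge6C_1$. Put $Y=[y_{k_1},\dots,y_{k_N}]$. Gram–Schmidt and Hadamard's inequality give
$$\frac{\det(Y^\top A^\top AY)}{\det(Y^\top Y)}\le\frac{(2C_1)^{2N}}{(6C_1)^{2N}}=9^{-N}.\tag{9}$$
This happens, within the bit budget, with probability at least $0.8$.

**Counting.** Fix a matrix $Y$ of rank $N$. By (G2), the ratio in (9) is a product of $N$ independent variables $\chi^2_p/D$ with $p\ge D/2-N$. For $s=\lfloor D/10\rfloor$,
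$$\mathbb E(\chi_p^2/D)^{-s}=\frac{D^s}{(p-2)(p-4)\cdots(p-2s)}\le4^s.$$
So (9) has probability at most $(4/9)^{sN}$. A union bound over the broadcasts and the indices $k_j$ gives
$$0.8\le2^{2B+T+1}(T+1)^N(4/9)^{sN}.$$
Therefore $B=\Omega(dN)=\Omega(dT^{2/3})$. $\square$

## A.4 PROOF OF THEOREM 3

We begin with an inequality for triangular matrices.

**Lemma 1.** *Let $Z$ be a strictly upper triangular $J\times J$ matrix with $\|Z\|\le1$ whose first $N$ columns vanish. Put $V=I+Z$. Then*
$$\sum_{j\le N}\big[(V^\top V)^{-1}\big]_{jj}\le N+4\|Z\|_F^2.$$

*Proof.* Let $E$ be the projection on the first $N$ coordinates, and let $S=I-Z^\top Z-E$. The hypotheses give $0\preceq S\preceq I$. We have $S+E=V+V^\top-V^\top V$ and $\operatorname{tr}V^{-1}=J$, so $\operatorname{tr}[(V^\top V)^{-1}(S+E)]=J$. Since $(V^\top V)^{-1}\succeq2I-V^\top V$,
$$\operatorname{tr}[(V^\top V)^{-1}E]\le J-\operatorname{tr}S+2\operatorname{tr}(ZS)+\operatorname{tr}(Z^\top ZS).$$
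Now $J-\operatorname{tr}S=N+\|Z\|_F^2$. Also $\operatorname{tr}(ZS)=-\operatorname{tr}(ZZ^\top Z)\le\|Z\|_F^2$ and $\operatorname{tr}(Z^\top ZS)\le\|Z\|_F^2$. $\square$

**The objective.** We choose large constants $C_1,C_2,C_3$ in this order, depending only on $\Gamma$. Set
$$\Lambda=\ln T,\quad K=\lceil C_3(T\Lambda^2)^{1/6}\rceil,\quad M=C_2K^2,\quad N=\Big\lfloor\frac T{13M}\Big\rfloor,\quad \theta=\frac\Lambda{K^2},$$
$$\beta=(C_1+14C_2)\Lambda,\qquad \sigma=\frac{\beta+4\theta}{M},\qquad \lambda=\frac1{200\Gamma}.$$
Both $N\sigma\theta$ and $N\sigma^2$ are $O(T\Lambda^2/K^6)$. We take $C_3$ large enough that both are at most $1/4$.

Let $A$ have $D'=D-\lceil D/K\rceil$ rows, $D$ columns and independent $N(0,1/D)$ entries. Let $W$ be diagonal, with its first $N$ entries equal to $K^{-1/2}$ and the rest equal to $1$. Put $H=\lambda WA^\top AW$. Define $h$ by $h(0)=0$ and $h'(s)=\min\{\theta,\max\{s,0\}/4\}$, and let
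$$F(t,y)=-t+\tfrac12y^\top Hy+\sum_{j\le N}\Big[h\big(\sigma(t-(6j-5)M)-y[j]\big)+h\big(\sigma(t-(6j-2)M)+y[j]\big)\Big].$$
By (G1), $\|A\|\le3$ with probability at least $0.99$. Then $F$ is convex and $1$-smooth, because $9\lambda+(2+2N\sigma^2)/4\le1$. Also $\|g_0\|=1$, and $-\partial_tF\in[\frac12,1]$ everywhere. We write $\nabla_yF=Hy-\phi$.

**The spectrum of $H$.** Split $A=[A_1,A_2]$ after column $N$, and let $\Sigma=(A_2A_2^\top)^{-1}$. By (G1), (G3) and Markov's inequality, with probability at least $0.98$,
$$\|\Sigma\|\le9K^2,\qquad \operatorname{tr}\Sigma\le200KD.$$
Since $AW^2A^\top\succeq A_2A_2^\top$, the nonzero eigenvalues of $H$ are at least $\lambda/(9K^2)$.

Let $\Pi$ be the projection on $\ker H$. By the Woodbury identity, its leading $N\times N$ block is $(I+A_1^\top\Sigma A_1/K)^{-1}$. Given such an $A_2$, the matrix $A_1^\top\Sigma A_1-(\operatorname{tr}\Sigma/D)I$ is negligible. Up to a negligible error, this block is therefore $\pi I$ for some $\pi\in[1/201,1]$.

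**The trajectory.** Suppose that $|y[j]|\le\beta$ for all $j\le N$. The definition of $\sigma$ then gives the following:

- $0\le\phi[j]\le\theta$;
- $\phi[j]=0$ unless $(6j-6)M<t<(6j-1)M$;
- $\phi[j]=\theta$ when $(6j-4)M\le t\le(6j-3)M$.

Thus the special coordinates receive pulses one at a time, and $\phi=0$ on each *quiet interval* $(6j-1)M\le t\le6jM$.

We prove by induction that a successful run satisfies
$$\|g_k\|\le2,\qquad \Big\|y_k-\Pi\sum_{i<k}\phi_i\Big\|\le C_1\Lambda,\qquad \max_{j\le N}|y_k[j]|\le\beta.\tag{10}$$
Assume (10) before step $k$. Then (2) gives $\|e_i\|\le2\Gamma$ for $i\le k$. The point $w_i-e_i$ moves by exactly $-g_i$, so its first coordinate advances at a speed in $[\frac12,1]$. Each pulse therefore lasts at most $13M$ steps.

Let $z_i$ and $e_i'$ be the $y$-parts of $w_i-e_i$ and $e_i$. Then
$$z_{i+1}=(I-H)z_i-He_i'+\phi_i.$$
In particular $\Pi z_k=\Pi\sum_{i<k}\phi_i$. We unroll the recursion using $\|\phi_i\|\le\theta$ and the bounds
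$$\|H(I-H)^l\|\le\frac1{l+1},\qquad \sum_{l\ge0}\|H^2(I-H)^l\|\le\sum_{l\ge0}\min\Big\{\|H\|^2,\frac4{(l+2)^2}\Big\}\le4\|H\|.$$
This gives
$$\|(I-\Pi)z_k\|\le\frac{9\Lambda}\lambda+2\Gamma(1+\Lambda),\qquad \|Hz_k\|\le\theta(1+\Lambda)+72\Gamma\lambda.$$
Choose $C_1$ so that the first bound is at most $C_1\Lambda-2\Gamma$. This proves the middle claim of (10). The second bound gives $\|g_k\|\le1+\theta(2+\Lambda)+90\Gamma\lambda\le2$. Finally, the form of the leading block of $\Pi$ gives $|y_k[j]|\le C_1\Lambda+14\theta M=\beta$. The induction is complete.

**Nearly flat vectors in the span of the iterates.** The run passes through all $N$ pulses and quiet intervals before step $T$. It spends at least $M/2$ consecutive steps in each of the intervals of length $M$ named above. Hence the total impulse $I_j=\sum_k\phi_k[j]$ lies in $[C_2\Lambda/2,\ 13C_2\Lambda]$.

Let $\bar y_j$ be the average of $y_k$ over $K^2$ consecutive steps in quiet interval $j$, and let $\bar y_0=0$. On these steps $Hy_k=z_k-z_{k+1}$, and $\Pi z_k$ is constant. Telescoping gives $\|H\bar y_j\|\le2C_1\Lambda/K^2$. Since $\|(I-\Pi)\bar y_j\|\le C_1\Lambda$, we obtain
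$$\bar y_j^\top H\bar y_j\le2C_1^2\Lambda^2/K^2.$$
By (10), $\bar y_j-\bar y_{j-1}$ is within $2C_1\Lambda$ of $I_j\Pi\mathbf 1_j$. Take $C_2\ge404(2C_1+1)$. The vectors $f_j=W(\bar y_j-\bar y_{j-1})/\Lambda$ then satisfy
$$f_j[j]\ge K^{-1/2},\qquad \|f_j\|=O(1),\qquad \|Af_j\|=O(1/K).\tag{11}$$

**What the scheme can learn about $A$.** Let $J=N+T$. Apply Gram–Schmidt to
$$\mathbf 1_1,\dots,\mathbf 1_N,\ Wy_0,\dots,Wy_{T-1},$$
replacing any dependent vector by a new direction according to a fixed rule. Call the result $Q=[q_1,\dots,q_J]$. Fix the scheme's randomness. Then $Q$ is determined by the broadcasts. In addition, each $q_i$ is determined by the products $A^\top Aq_l$ with $l<i$, because these determine all earlier gradients. Write the QR decomposition $AQ=UR$, with columns $u_i$ in $U$, and let $R^\circ$ be the strictly upper triangular part of $R$.

Reveal $Aq_1,A^\top u_1,Aq_2,A^\top u_2,\dots$ in this order. The first $i$ pairs determine $A^\top Aq_i$, and hence $q_{i+1}$. By induction and rotational invariance, the block of $A$ between the orthogonal complements of the revealed directions remains Gaussian with independent entries. So $R_{ii}^2\sim\chi^2_{D'-i+1}/D$. Likewise, the component $\alpha_i$ of $A^\top u_i$ orthogonal to $q_1,\dots,q_i$ is conditionally $N(0,I/D)$ on that complement.

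We have $R^\circ=[\alpha_1,\dots,\alpha_J]^\top Q$. The Gram matrix of the $\alpha_i$ differs negligibly from $I$, so $\|R^\circ\|$ exceeds $1$ by at most a negligible amount. The first $N$ columns of $R^\circ$ are negligible by (G2), since $q_1,\dots,q_N$ are fixed. Set these columns to zero and multiply by $1-1/K$. The resulting matrix $Z$ satisfies the hypotheses of Lemma 1, and $V=I+Z$ satisfies $\|R-V\|\le3/K$.

**Counting.** For a fixed $Q$, (G2) shows that $D\|R^\circ\|_F^2$ is chi-squared with fewer than $J^2$ degrees of freedom. We use $\Pr(\chi_p^2>x)\le2^{p/2}e^{-x/4}$ and take a union bound over broadcasts. Except with probability $0.01$, a run within the bit budget satisfies
$$D\|Z\|_F^2\le D\|R^\circ\|_F^2=O(B+T^2).\tag{12}$$

With positive probability, the run is successful and all the events above hold. In that case write $f_j=Q\hat f_j$. We have $\hat f_j[j]=f_j[j]$, and (11) gives
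$$\|V\hat f_j\|\le\|Af_j\|+3\|f_j\|/K=O(1/K).$$
By Cauchy–Schwarz,
$$\frac1K\le\hat f_j[j]^2\le\big[(V^\top V)^{-1}\big]_{jj}\,\|V\hat f_j\|^2.$$
Each of the first $N$ diagonal entries of $(V^\top V)^{-1}$ is therefore $\Omega(K)$. Lemma 1 gives $\|Z\|_F^2=\Omega(NK)$, and (12) yields
$$B=\Omega(dNK)=\Omega(dT/K)=\Omega\big(dT^{5/6}/\log^{1/3}T\big).\qquad\square$$
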